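# Union Codes: Simulating Deterministic Neighborhood Encoders with a Logarithmic Loss in Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how general the design behind Graph DNA is. That design hashes each node once and then propagates codes by an exact union operation, so depth and repeated paths add no error. We call any such encoding a *union code*.

We prove that union codes can simulate every deterministic neighborhood encoder. Suppose a statistic of sets of $N$ possible keys can be estimated within $\delta$ by two layers of deterministic message passing with $B$-bit messages. Then for every integer $L\ge1$ it has a randomized union code with error $2(L-1)\delta$ and expected length $O(LN^{1/L}B\log N)$, valid at every depth. In particular, $O(B\log^2N)$ bits give error $O(\delta\log N)$. For max-pooling statistics, any randomized compression scheme can serve as the starting point, at the cost of two more logarithmic factors in length. These results bound space, not running time.

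We also show that the exponent $\Theta(1/L)$ is optimal. A loss is unavoidable even if the original encoder is accurate at every depth and gives each set at most two codes. Such an encoder can use $O(\log N)$ bits while union codes need $N^{\Omega(1)}$ bits to come within any prescribed constant factor of its error.

## 1 Introduction

Deep neighborhoods in a side-information graph are useful for recommendation, but they are too large to list. Wu, Yu, Rao, Sharpnack and Hsieh [1] address this with Graph DNA. Each node starts with a Bloom filter [2] and repeatedly takes the bitwise OR of its neighbors' filters. After $d$ rounds it holds exactly the filter of its $d$-hop neighborhood, however many paths lead to each member.

This exactness restricts the encoder. A general message-passing algorithm can inspect what it receives, round it and discard parts of it, so its code may depend on how the neighborhood was assembled. It is therefore natural to ask which information about a neighborhood can be propagated by exact unions, and how much is lost by insisting on them.

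We answer this question for deterministic encoders.

- **Simulation (Theorem 1).** Every statistic with a deterministic two-layer encoder has a union code. With polylogarithmic overhead in expected length, the error grows by a factor $O(\log N/\log\log N)$. The statistic may take values in any metric space.
- **Max-pooling (Theorem 2).** If coordinatewise maxima of feature vectors can be compressed at all, even by a randomized scheme with no merge operation, then they can be propagated by a union code with the same loss.
- **Optimality (Theorem 3).** For polylogarithmic overhead, the factor $\log N/\log\log N$ is necessary.
- **Separation at all depths (Theorem 4).** A factor $\Omega(\sqrt{\log N/\log\log N})$ remains necessary for encoders that already tolerate arbitrary merges.

**Related Work.** Union codes include Bloom filters, the Flajolet–Martin sketch [3], and the min-hash sketches used for reachability [4] and link prediction [5]. Nath et al. [6] study them as order- and duplicate-insensitive synopses. For distinct counting, sharp constants are known within a subclass [7, 8]. Mergeable summaries [9] and composable coresets [10] require the merged summary to be accurate, but do not require it to be a function of the underlying set. Our results compare these two requirements for arbitrary statistics of overlapping sets.

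The closest results concern addition rather than union. Ganguly [11] and Li, Nguyen and Woodruff [12] convert deterministic and randomized turnstile streaming algorithms, respectively, into linear sketches. Kallaugher and Price [13] show that this equivalence fails on restricted streams. Feldman et al. [14] simulate deterministic streaming algorithms for total symmetric functions by merge trees on disjoint inputs, and give separations for promise problems. The conversions to linear sketches rely on cancellation, which unions lack. We know of no earlier general conversion to union codes for approximate statistics.

Several ingredients are standard. Nested random samples appear in [3, 15], and our size bound is an Occam argument [16]. The selection rule we construct is path independent in the sense of Plott [17]. Theorem 2 combines the index lower bound [18] with the sampling lemma of [19, 20].

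## 2 Methodology

Let $U$ be a set of $N\ge2$ *keys*, such as identifiers or quantized features. Each node of a graph carries at most one key, and keys may repeat. Let $A_d(v)$ be the set of keys within $d$ hops of $v$. A *statistic* is a map $f$ from subsets of $U$ to a metric space with distance $\rho$, where infinite distances are allowed. We want every node $v$ to estimate $f(A_d(v))$.

### 2.1 Union Codes and Two-Layer Encoders

A **union code** is a map $S$ from subsets of $U$ to binary strings such that $S(A\cup A')$ is a function of $S(A)$ and $S(A')$. The map and its decoder may depend on a shared random seed. For each seed, the strings used are prefix-free. The *width* of the code is $\max_A\mathbb E|S(A)|$.

For a fixed seed, the code values form a semilattice. Write $S(X)\le S(Z)$, and say that $Z$ *absorbs* $X$, if $S(Z\cup X)=S(Z)$. Three properties follow.

1. Absorption is transitive, and $Z$ absorbs $X$ exactly when it absorbs every key of $X$.
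2. Merging each node's code with those of its neighbors for $d$ rounds gives exactly $S(A_d(v))$.
3. The code is a lossless compression of a generalized Bloom filter. Take one bit for each code value $c$, and let key $x$ set that bit when $S(\{x\})\not\le c$. The OR over $A$ is zero at $c$ exactly when $S(A)\le c$. Hence this array and $S(A)$ determine each other.

A **two-layer encoder** with $B\ge1$ bits and error $\delta$ consists of a deterministic map $E:2^U\to\{0,1\}^B$ and a deterministic decoder $D$ such that

$$
\rho\big(D(E(A_1),\dots,E(A_t)),\ f(A_1\cup\dots\cup A_t)\big)\le\delta \tag{1}
$$

for all sets $A_1,\dots,A_t$ with $t\le N+1$. The sets may overlap.

This assumption is weak. Consider any deterministic message-passing algorithm in which nodes see only keys and messages, at most $B$ bits cross each edge, and $f(A_2(v))$ is estimated within $\delta$ after two rounds. Run it on a tree with a keyless root whose $i$-th child is keyless and has leaves carrying $A_i$. This gives (1).

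### 2.2 Encoding via Nested Samples

Define the *hull* of $R\subseteq U$ by

$$
H(R)=\bigcup\{R'' : E(R'')=E(R')\text{ for some }R'\subseteq R\}.
$$

The hull contains $R$ and is monotone in $R$. We will show that replacing $R$ by $H(R)$ changes the statistic by at most $2\delta$, however many keys this adds. A key in the hull of the other keys is therefore a candidate for deletion.

Repeated deletions could accumulate error without bound. We prevent this by assigning each key one of $L$ random classes and allowing only earlier classes to justify a deletion.

> **Algorithm 1: Union code from a two-layer encoder**
>
> **Input:** a graph with keys, an encoder $E$, a depth $d$, a number of classes $L$, and a bound $n$ on the size of key sets.
>
> 1. Put $p=n^{-1/L}$. Give each key $x$ an independent class $\lambda(x)\in\{1,\dots,L\}$ with $\Pr[\lambda(x)\le i]=p^{L-i}$. Write $A^{i}$ for the keys of $A$ in class $i$.
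> 2. For a set $A$, define $W_1(A)=K_1(A)=A^1$. For $i=2,\dots,L$, define
> $$W_i(A)=H(W_{i-1}(A))\cup A^i,\qquad K_i(A)=A^i\setminus H(W_{i-1}(A)).$$
> The code of $A$ is $K(A)=\bigcup_iK_i(A)$.
> 3. Node $v$ starts with $K(A_0(v))$. In each of $d$ rounds, it applies $K$ to the union of its own code and its neighbors' codes.
> 4. A node holding the code $C$ outputs $f(W_L(C))$.

**Theorem 1.** *Suppose $f$ has a two-layer encoder with $B$ bits and error $\delta$. For all integers $L,n\ge1$, Algorithm 1 has the following properties.*

*(a) For every seed and all $A,A'$, we have $K(A\cup A')=K(K(A)\cup K(A'))$.*

*(b) For every seed and every $A$, the output computed from $K(A)$ is within $2(L-1)\delta$ of $f(A)$.*

*(c) For every fixed $A$ with $|A|\le n$, we have $\mathbb E|K(A)|\le Ln^{1/L}(B+1)$. For $0<\gamma<1$, with probability at least $1-\gamma$,*

$$
|K(A)|\le 2Ln^{1/L}\big(B+\ln(L/\gamma)\big).
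$$

*Taking $n=N$ gives a union code of width $O(LN^{1/L}B\log N)$.*

All proofs are in the Appendix.

**Remark 1.** On a graph with $n\ge2$ nodes, take $L=\lceil\log_2n\rceil$. Each node then stores $O(B\log n)$ keys of its own neighborhood in expectation. Its error is at most $2\delta\log_2n$ at every depth. If $\delta=0$, there is no error.

**Remark 2.** The theorem applies to any deterministic coreset whose guarantee survives a union of many overlapping parts. For example, let the keys be the possible edges on $\nu$ vertices, and let $f(A)$ list the logarithms of the distances between distinct vertices, under the maximum norm. Every graph has a $(2k-1)$-spanner with $O(\nu^{1+1/k})$ edges [21], and a union of spanners is a spanner of the union. Thus $\delta=\frac12\ln(2k-1)$ is achievable. We obtain a union code of width $\tilde O(L\nu^{1+1/k+2/L})$ that estimates all distances within a factor $(2k-1)^{L-1}$.

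## 3 Max-Pooling with Union Codes

Let $Y$ be a finite set of items, and let $w(x,y)\ge0$ be the score that key $x$ gives item $y$. The *max-pooling statistic* is

$$
f(A)_y=\max_{x\in A}w(x,y),\qquad f(\emptyset)=0,
$$

with error measured in the maximum norm. In a recommender system it records the highest score that each item receives in a user's neighborhood. For these statistics, the starting encoder need be neither deterministic nor mergeable.

**Theorem 2.** *Let $f$ be a max-pooling statistic. Suppose a randomized scheme compresses every set $A$ to $B\ge1$ bits, from which any one coordinate $f(A)_y$ can be estimated within $\delta$ with probability at least $2/3$. Then $f$ has a two-layer encoder with $O(B\log^2N)$ bits and error $\delta$. Consequently, for every $L\ge1$, it has a union code of width $O(LN^{1/L}B\log^3N)$ whose error is always at most $2(L-1)\delta$ in every coordinate.*

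## 4 Lower Bounds

Both lower bounds use max-pooling statistics with scores in $\{0,\dots,L\}$. Say that a union code **resolves** such a statistic if, for every fixed $A$ and $y$ with $f(A)_y\in\{0,L\}$, it identifies the correct value with probability at least $2/3$. Any code with error below $L/2$ resolves the statistic.

### 4.1 The Exponent Is Optimal

**Theorem 3.** *For all integers $L\ge1$ and $m\ge2$, there is a max-pooling statistic on $N\le2m^{5L}$ keys with the following properties.*

*(a) It has a two-layer encoder with $O(\log N)$ bits and error $1$.*

*(b) Every union code that resolves it has width at least $m/(3L)$.*

**Remark 3.** Theorem 1 with $L=\lceil\log N/\log\log N\rceil$ gives width $O(B\log^3N)$. Conversely, fix an integer $c\ge1$ and take $m=L^{c+3}$ in Theorem 3. For large $L$, every union code of width $(\log N)^c$ then has error at least $L/2=\Omega_c(\log N/\log\log N)$. So the worst-case loss under polylogarithmic overhead is $\Theta(\log N/\log\log N)$.

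### 4.2 Encoders That Work at Every Depth

The encoder in Theorem 3 is only required to work for two layers. One might hope that an encoder which tolerates arbitrary merges is already close to a union code. The next theorem rules this out.

**Theorem 4.** *For every integer $L\ge1$ and every power of two $m\ge2$, there is a max-pooling statistic on $N\le m^{O(L^2)}$ keys with the following properties.*

*(a) There are deterministic $O(\log N)$-bit codes with a commutative, idempotent merge operation. After any sequence of merges whose input keys form the set $A$, the estimate of each $f(A)_y$ lies in $[f(A)_y-1,\ f(A)_y]$. At most two different codes can arise for each set $A$.*

*(b) Every union code that resolves the statistic has width at least $m/(3L)-1$.*

**Remark 4.** For fixed $L\ge2$, allowing two codes per set instead of one reduces the width from $N^{\Omega(1/L^2)}$ to $O(\log N)$. Taking $m$ to be polynomial in $L$ shows that union codes of polylogarithmic width lose a factor $\Omega(\sqrt{\log N/\log\log N})$.

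## 5 Conclusion

Propagating exact unions, as Graph DNA does, can reproduce any deterministic two-layer encoder at every depth. With polylogarithmic overhead in width, the worst-case loss in accuracy is $\Theta(\log N/\log\log N)$.

Three limitations remain. The hull and the decoder need not be efficiently computable. General randomized encoders are covered only for max-pooling. For encoders that work at every depth, we place the loss between $\sqrt{\log N/\log\log N}$ and $\log N/\log\log N$, up to constants, but do not determine it.

## 6 Appendix

### 6.1 Proof of Theorem 1

**Lemma 1.** *For all $R,C\subseteq U$, we have $\rho\big(f(R\cup C),f(H(R)\cup C)\big)\le2\delta$.*

*Proof.* For each $x\in H(R)$, choose $R'_x\subseteq R$ and $R''_x\ni x$ with $E(R'_x)=E(R''_x)$. Then $R''_x\subseteq H(R)$. The two lists

$$
\big(R\cup C,\ (R'_x)_{x\in H(R)}\big)\quad\text{and}\quad\big(R\cup C,\ (R''_x)_{x\in H(R)}\big)
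$$

have at most $N+1$ entries and identical encodings. Their unions are $R\cup C$ and $H(R)\cup C$. By (1), the same decoder output is within $\delta$ of both values of $f$. ∎

**Part (a).** We have $W_i(A)=H(W_{i-1}(A))\cup K_i(A)$ for $i\ge2$. Induction on $i$ therefore gives

$$
K(A)\subseteq C\subseteq A\quad\Longrightarrow\quad W_i(C)=W_i(A)\ \text{ and }\ K_i(C)=K_i(A)\ \text{ for all } i. \tag{2}
$$

Since $H$ is monotone, so is each $W_i$. A key discarded from $A$ is thus also discarded from every superset of $A$. Hence

$$
K(A\cup A')\subseteq K(A)\cup K(A')\subseteq A\cup A',
$$

and (2) proves (a). The same argument applies to a union of any number of sets.

**Part (b).** Write $W_i=W_i(A)$. By (2), the output is $f(W_L)$. We have $W_1\cup A=A$ and $W_L\cup A=W_L$. For $i\ge2$, we have $W_i\cup A=H(W_{i-1})\cup A$. Lemma 1 gives

$$
\rho\big(f(W_{i-1}\cup A),f(W_i\cup A)\big)\le2\delta .
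$$

Summing over $i=2,\dots,L$ proves (b).

**Part (c).** Let $A^{\le i}$ be the keys of $A$ of class at most $i$. For $c\in\{0,1\}^B$, let $F_c$ be the union of all sets with encoding $c$. The sets $F_c$ do not depend on the seed.

Fix $i\ge2$ and condition on $A^{\le i}$. Each of its keys lies in $A^{\le i-1}$ independently with probability $p$. Since $A^{\le i-1}\subseteq W_{i-1}$, the value $c=E(A^{\le i-1})$ satisfies

$$
A^{\le i-1}\subseteq F_c\subseteq H(W_{i-1}).
$$

So if $|K_i(A)|>t$, there is a $c$ for which $A^{\le i}\setminus F_c$ has more than $t$ keys, none of them in $A^{\le i-1}$. A union bound over $c$ gives

$$
\Pr[|K_i(A)|>t]\le\min\{1,\,2^Be^{-pt}\}.
$$

Integrating over $t$ yields $\mathbb E|K_i(A)|\le(B+1)/p$.

The variable $|K_1(A)|$ is binomial with mean at most $np^{L-1}=1/p$. Markov's inequality applied to $2^{|K_1(A)|}$ gives $\Pr[|K_1(A)|>t]\le e^{1/p}2^{-t}$.

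At $t=2(B+\ln(L/\gamma))/p$, each of the $L$ tail bounds is at most $\gamma/L$. Summing the expectations and the tail bounds proves (c). Finally, write the code as a sorted list of keys followed by a terminator, using $O(\log N)$ bits per entry. ∎

### 6.2 Proof of Theorem 2

Say that $R$ *covers* $x$ if $w(x,y)\le f(R)_y+2\delta$ for all $y$. A set covers its own keys, and enlarging it preserves coverage.

We first show that in any set $R$, at most $k=13B$ keys are not covered by the other keys. Let $x_1,\dots,x_r$ be these keys, and choose items $y_j$ with

$$
w(x_j,y_j)>f(R\setminus\{x_j\})_{y_j}+2\delta.
$$

Compress a uniformly random subset $J$ of $\{x_1,\dots,x_r\}$. The estimate of $f(J)_{y_j}$ decides whether $x_j\in J$ with probability at least $2/3$. The $r$ membership bits are independent of each other and of the seed. Fano's inequality gives $B\ge(1-h_2(1/3))r\ge r/13$, where $h_2$ is the binary entropy function.

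Now let $A'$ be any set of at least $2k$ keys, and draw $2k$ of them in random order without replacement. The last is uncovered by the others with probability at most $1/2$. Hence some $2k-1$ keys of $A'$ cover at least half of its remaining keys.

Starting from $A$, apply this step repeatedly to the keys that are still uncovered. Once fewer than $2k$ remain, select them all. This produces a subset of $O(B\log N)$ keys that covers $A$. Let $E(A)$ list that subset.

For any $A_1,\dots,A_t$, pooling the listed keys underestimates each coordinate of $f(\bigcup_i A_i)$ by between $0$ and $2\delta$. Adding $\delta$ gives (1). Theorem 1 now gives the union code. ∎

### 6.3 Essential Sets

Both lower bounds use the following fact. Given sets $X_1,\dots,X_r$, call $X_j$ *essential* if $X_{-j}=\bigcup_{i\ne j}X_i$ does not absorb it.

**Lemma 2.** *For fixed $X_1,\dots,X_r$ and a union code of width $B$, the expected number of essential sets is at most $B$.*

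*Proof.* Fix the seed. Let $J\subseteq\{1,\dots,r\}$ be uniformly random, and put $X_J=\bigcup_{j\in J}X_j$. If $X_j$ is essential, then $j\in J$ exactly when $S(X_J\cup X_{-j})\ne S(X_{-j})$. This can be decided from $S(X_J)$.

The entropy of $S(X_J)$ is therefore at least the number of essential sets. The same holds for its expected length, because the code is prefix-free. Average over the seed. ∎

### 6.4 Proof of Theorem 3

**Construction.** Choose a prime $P$ with $m^{4L}<P\le2m^{4L}$. The keys and the items are both copies of $V=[m]^L\times\mathbb Z_P$. Write $\bar v\in[m]^L$ for the first component of $v$. Below we choose numbers $r(s,u)\in\mathbb Z_P$ for $s\in[L]$ and $u\in[m]^L$.

A *step-$s$ hub* is a set

$$
\{(u,\ c+r(s,u)):u\in\ell\},
$$

where $c\in\mathbb Z_P$ and $\ell$ is a line of $[m]^L$ in coordinate direction $s$. For each $s$, these hubs partition $V$ into sets of size $m$.

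A *route* from $x$ to $y$ is a sequence $x=v_0,v_1,\dots,v_L=y$ in which $v_{s-1}$ and $v_s$ share a step-$s$ hub. Necessarily

$$
\bar v_s=(\bar y_1,\dots,\bar y_s,\bar x_{s+1},\dots,\bar x_L),
$$

so there is at most one route from $x$ to $y$. Along it, the second component increases by

$$
g(\bar x,\bar y)=\sum_{s=1}^L\big(r(s,\bar v_s)-r(s,\bar v_{s-1})\big).
$$

Let $w(x,y)$ be the number of steps with $v_s=v_{s-1}$ if the route exists, and let $w(x,y)=L$ otherwise. Let $\Gamma(x)$ be the set of items reachable from $x$.

To choose $r$, consider $\bar x\ne\bar x'$, and let $t$ be the last coordinate in which they differ. Regard $g(\bar x,\bar y)-g(\bar x',\bar y)$ as a linear form in the variables $r(s,u)$. Its coefficients lie in $\{-1,0,1\}$. Its step-$t$ part is

$$
r(t,\bar v'_{t-1})-r(t,\bar v_{t-1}),\qquad\bar v'_{t-1}\ne\bar v_{t-1},
$$

so the form determines the prefix $(\bar y_1,\dots,\bar y_{t-1})$.

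For uniformly random $r$, two distinct such forms agree with probability $1/P$. There are at most $m^{4L}<P$ pairs to consider. We can therefore fix $r$ so that, for every $\bar x\ne\bar x'$, the *value* of the form determines this prefix.

**Part (a).** Suppose distinct keys $x,x'$ both reach $y$. Then $\bar x\ne\bar x'$, and $g(\bar x,\bar y)-g(\bar x',\bar y)$ is determined by the second components of $x$ and $x'$. All common items thus have the same prefix of length $t-1$.

It follows that the first $t-1$ steps of both routes do not depend on the common item $y$. The routes then enter the same step-$t$ hub and coincide from $v_t$ onward. This has two consequences.

1. The set $\Gamma(x)\cap\Gamma(x')$ is empty or consists of all items of $\Gamma(x)$ with a given prefix.
2. As $y$ ranges over this set, $w(x,y)-w(x',y)$ varies by at most $2$, since only step $t$ can change it.

Given a nonempty set $A$, fix $x_0\in A$. By the first consequence, any two of the sets $\Gamma(x_0)\cap\Gamma(x)$ are nested or disjoint. So $\Gamma(A)=\bigcap_{x\in A}\Gamma(x)$ is already the intersection over at most three keys of $A$. Store those keys. If $\Gamma(A)\neq\emptyset$, choose $y_0\in\Gamma(A)$ and also store a key $x^*\in A$ maximizing $w(\cdot,y_0)$.

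For $y\notin\Gamma(A)$, some stored key has score $L=f(A)_y$. For $y\in\Gamma(A)$, the second consequence gives $w(x^*,y)\ge f(A)_y-2$. The decoder pools all stored keys and adds $1$. This encoder stores at most four keys and has error $1$.

**Part (b).** Put $Z_0(v)=\{v\}$. Let $Z_s(v)$ be the union of the sets $Z_{s-1}(v')$ over the *other* members $v'$ of the step-$s$ hub of $v$. Every key of $Z_L(v)$ reaches $v$ by a route that moves at every step. Therefore

$$
f(Z_L(v))_v=0,\qquad f(Z_L(v)\cup\{v\})_v=L.
$$

A resolving code answers both queries correctly with probability at least $1/3$. When it does, $Z_L(v)$ does not absorb $\{v\}$. By transitivity, there is then an $s$ for which $Z_s(v)$ does not absorb $Z_{s-1}(v)$.

Let the code have width $B$, and apply Lemma 2 to the $m$ sets $Z_{s-1}(v')$ of each step-$s$ hub. For uniformly random $v$, the failure to absorb at step $s$ has probability at most $B/m$. Hence $1/3\le LB/m$. ∎

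### 6.5 Proof of Theorem 4

In the previous construction, two keys that meet in one hub also travel together through later hubs, so repeated rounding can accumulate error. We now regroup keys between steps so that two keys meet at most once.

#### 6.5.1 Construction

For $0\le s<L$, put

$$
t_s=m^{2s},\qquad T_s=m^{2L+s^2},\qquad T=\sum_{s<L}T_s.
$$

Choose a prime $\pi$ with $T<\pi\le2T$. A *type* is an element of $\{0,\dots,m\}\times\mathbb Z_\pi$. For $\tau\in\{1,\dots,T\}$ and $c\in\mathbb Z_\pi$, the *hub* $(\tau,c)$ consists of the $m+1$ types $(j,c+j\tau)$. Each type lies in exactly one hub for each $\tau$, and two distinct types share at most one hub.

For each type $a$, we build a set $O_a$ of *offsets* in a free abelian group. Every offset has an *age* between $0$ and $L$. Type $a$ also has $T_s$ *ports* at step $s$, each a set of $t_s$ offsets of age $s$. Number its ports $1,\dots,T$ in order of step, and assign port $\tau$ to the hub $(\tau,c)$ containing $a$.

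Initially, $O_a$ consists of $T_0$ fresh generators of age $0$, each forming a port. For $s=0,\dots,L-1$, perform the following operations.

**Joining.** Process the step-$s$ hubs one at a time. Suppose hub $h$ is assigned the ports $X_a\subseteq O_a$ for $a\in h$. Take fresh generators $r_{h,a}$ and put

$$
R_h=\bigcup_{a\in h}(X_a+r_{h,a}).
$$

For each $a\in h$, add the set $(R_h-r_{h,a})\setminus X_a$ to $O_a$. We call this set a *bundle*. It has $mt_s$ offsets, and they receive age $s+1$.

**Regrouping.** If $s<L-1$, put $q=t_{s+1}$. Split the $T_s$ new bundles of each type into groups of $mq$. This is possible because $mq=m^{2s+3}$ divides $T_s$.

Each group contains $q^2$ offsets. Identify them with $\mathbb F_q^2$ so that each vertical line consists of $m$ whole bundles. The $q^2$ nonvertical lines become ports at step $s+1$. Each type gets $T_sq/m=T_{s+1}$ such ports, as required.

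By construction, two ports of a type share at most one offset, and a port meets each bundle of its type at most once.

#### 6.5.2 Repeated Differences

A *representation* of a group element $\Delta\ne0$ is a triple $(a,o,o')$ with $o,o'\in O_a$ and $o-o'=\Delta$.

**Lemma 3.** *Either $\Delta$ has at most one representation, or there are a hub $h$ and $u,u'\in R_h$ such that its representations are exactly*

$$
(a,\ u-r_{h,a},\ u'-r_{h,a}),\qquad a\in h. \tag{3}
$$

*Proof.* The claim holds initially. Assume it holds just before hub $h$ is processed, call the existing offsets *old*, and write $r_a=r_{h,a}$. Two facts hold for old offsets.

(i) *The difference of two distinct offsets of $X_a$ has only one representation.* Otherwise both offsets lie in $R_{h'}-r_{h',a}$ for an earlier hub $h'$. They have equal ages, so both lie in that hub's port or both lie in its bundle. Regrouping excludes both possibilities.

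(ii) *For distinct $a,b\in h$, the difference $o-o'$ determines the pair $(o,o')\in O_a\times O_b$.* Two different pairs with $o-o'=\tilde o-\tilde o'$ would give $o-\tilde o=o'-\tilde o'\ne0$. By induction, $a$ and $b$ would share an earlier hub, which is impossible.

The new offsets of type $c$ are $x+r_a-r_c$, where $a\in h\setminus\{c\}$ and $x\in X_a$. Consider a difference $\Delta\neq0$ that gains a representation. Its component in the fresh generators is either zero or $r_a-r_b$ for some $a\ne b$.

Suppose the component is zero. Then both offsets are new and come from the same port, so $\Delta=x-x'$ with $x,x'\in X_a$. By (i), $(a,x,x')$ is its only old representation. It gains exactly one representation in every other type of $h$. This is (3) with $u=x+r_a$ and $u'=x'+r_a$.

Suppose instead that the component is $r_a-r_b$. Every representation then expresses $\Delta-r_a+r_b$ as $o-o'$ with old offsets $o\in O_a$ and $o'\in O_b$. By (ii), this pair is unique. The possible representations are:

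- one in type $b$, if $o\in X_a$;
- one in type $a$, if $o'\in X_b$;
- one in every other type of $h$, if both conditions hold.

If both conditions hold, we obtain (3) with $u=o+r_a$ and $u'=o'+r_b$. Otherwise there is at most one representation. ∎

We now make the construction finite. The total number of offsets is $\Lambda\le m^{O(L^2)}$, and every offset has coefficients in $\{-1,0,1\}$. Choose a prime $N$ with $\Lambda^4<N\le2\Lambda^4$, and map the generators independently and uniformly to $\mathbb Z_N$.

Each nonzero expression $o_1-o_2-o_3+o_4$ in offsets maps to zero with probability $1/N$. So we can fix a map under which none does. Distinct offsets remain distinct, and Lemma 3 holds in $\mathbb Z_N$.

The keys are the elements of $\mathbb Z_N$. The items are the pairs $(a,z)$, where $a$ is a type and $z\in\mathbb Z_N$. There are at most $N^2$ items. Key $x$ is *adjacent* to $(a,z)$ if $x-z\in O_a$. The score of an adjacent pair is $L$ minus the age of $x-z$. All other pairs have score $L$.

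For a hub $h$ and $c\in\mathbb Z_N$, the *block* $(h,c)$ has keys $c+R_h$ and items $(a,c+r_{h,a})$ for $a\in h$. Blocks have three properties.

- **(B1)** In a step-$s$ block, every key is adjacent to every item, with score $L-s$ or $L-s-1$.
- **(B2)** Distinct blocks share at most one item, because two items of a block determine its hub and its translation.
- **(B3)** Two distinct keys have at most one common adjacent item, or their common adjacent items are exactly the items of a block containing both keys.

For (B3), the items adjacent to both $x$ and $x'$ correspond to the representations of $x-x'$. Case (3) of Lemma 3 gives the block $(h,x-u)$.

#### 6.5.3 The Encoder

Let $\Gamma(A)$ be the set of items adjacent to every key of $A$. Suppose $|A|\ge2$, fix $x_0\in A$, and apply (B3) to each pair $x_0,x$ of distinct keys in $A$. By (B2), $\Gamma(A)$ is empty, a single item, or the item set of a block containing $A$.

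The empty set and singletons are stored exactly. For a larger set, the code stores $\Gamma(A)$ and a value as follows.

- If $\Gamma(A)$ is empty, no value is needed.
- If it is the item set of a step-$s$ block, the value is $L-s-1$.
- If it is $\{y\}$, the value is either $f(A)_y-1$ or $f(A)_y$.

A block can be named by two of its items, so every code has $O(\log N)$ bits. Each set has at most two codes.

For $|A|\ge2$, the decoder returns the stored value at items in $\Gamma(A)$, and $L$ at all other items. By (B1), every estimate lies in $[f(A)_y-1,f(A)_y]$.

Merging with the empty code changes nothing, and two equal singletons merge to that singleton. In every other case the union has at least two keys. Compute $\Gamma(A\cup A')=\Gamma(A)\cap\Gamma(A')$. If this is empty or is the item set of a block, it determines the new code. If it is $\{y\}$, store the larger of the two estimates at $y$.

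In the last case, the stored value is $f(A\cup A')_y-1$ or $f(A\cup A')_y$, so the result is a valid code. The operation is commutative and idempotent. This proves (a).

#### 6.5.4 The Lower Bound

Consider a resolving union code of width $B$. The ports and bundles of an item $y=(a,z)$ are those of type $a$, translated by $z$. Let $Z_y=\{x:w(x,y)=0\}$, and call a set of keys *live for $y$* if $Z_y$ does not absorb it. A set is live exactly when it contains a live key.

Choose the seed and a uniformly random item. Let $\alpha_s$ be the probability that a uniformly random step-$s$ port of this item is live. Let $\beta_s$ be the corresponding probability for a bundle created at step $s$.

A step-$0$ port is a single key $x$ with score $L$. Since $f(Z_y)_y=0$ and $f(Z_y\cup\{x\})_y=L$, the two sets must have different codes with probability at least $1/3$. The bundles created at the last step lie inside $Z_y$. Hence

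$$
\alpha_0\ge\tfrac13,\qquad\beta_{L-1}=0. \tag{4}
$$

The keys of a step-$s$ block are partitioned into $m+1$ ports, one for each of its items. An item's bundle is the union of the other $m$ ports. If the item's port is live but its bundle is not, then the bundle cannot absorb the port, by transitivity. That port is therefore essential.

Each pair consisting of an item and one of its step-$s$ ports belongs to exactly one block, and the same holds for bundles. Applying Lemma 2 to every block and averaging gives

$$
\beta_s\ge\alpha_s-\frac{B}{m+1}. \tag{5}
$$

Next fix the seed, an item, and one of its groups from the regrouping operation. Suppose a fraction $\beta$ of the group's $mq$ bundles is live. The group then contains at least $\beta mq$ live keys.

A random nonvertical line contains any given point with probability $1/q$, and any two given points with probability at most $1/q^2$. So the number $Q$ of live keys on the line has mean $\mu\ge\beta m$ and satisfies $\mathbb EQ^2\le\mu+\mu^2$. By Cauchy–Schwarz,

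$$
\Pr[Q>0]\ge\frac{\mu}{1+\mu}\ge\frac{\beta m}{1+m}\ge\beta-\frac1{m+1}.
$$

Averaging over groups, items and seeds gives, for $s<L-1$,

$$
\alpha_{s+1}\ge\beta_s-\frac1{m+1}. \tag{6}
$$

Combining (4), (5) and (6) yields $0\ge\frac13-\frac{L(B+1)}{m+1}$. Thus $B\ge m/(3L)-1$, which proves (b). ∎
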